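# Stochastic Ordering of Differences between the Log-Determinants of Two Dependent Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two $p\times p$ Wishart matrices are computed from the same $N\ge p$ observations of two jointly normal $p$-dimensional vectors. We ask how the canonical correlations $\rho_1,\dots,\rho_p$ between the vectors affect the difference of the log-determinants. We prove that this difference, centered at its population value, is a normal variance mixture. The mixing variable increases stochastically with $(1-\rho_1^2,\dots,1-\rho_p^2)$ in the order of weak log-majorization, and it decreases stochastically with $N-p$. Hence independence is least favorable for every two-sided tail probability. For a given finite mutual information, a single nonzero canonical correlation is least favorable, and equal canonical correlations are most favorable. As an application, we obtain a confidence interval for a ratio of dependent generalized variances whose minimum coverage probability is exactly the nominal level.

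**Key words:** Canonical correlation, Generalized variance, Least favorable configuration, Log-majorization, Normal variance mixture.

## 1. Introduction

Let $\boldsymbol X$ and $\boldsymbol Y$ be $N\times p$ matrices with $N\ge p$. Suppose that the rows of $(\boldsymbol X,\boldsymbol Y)$ are independent copies of a centered normal vector whose two halves have positive definite covariance matrices $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$. The joint covariance matrix may be singular. Put $\boldsymbol W_1=\boldsymbol X'\boldsymbol X$ and $\boldsymbol W_2=\boldsymbol Y'\boldsymbol Y$. The object of this paper is

$$
D=\log\frac{|\boldsymbol W_2|}{|\boldsymbol W_1|}-\log\frac{|\boldsymbol\Sigma_2|}{|\boldsymbol\Sigma_1|}. \tag{1}
$$

Two structures lead to (1).

**Partial inclusion.** This is Case 2 of Yanagihara *et al.* (2014):

$$
\boldsymbol W_1=\boldsymbol U'\boldsymbol U,\qquad \boldsymbol W_2=(\boldsymbol Z\boldsymbol\Gamma'+\boldsymbol U)'(\boldsymbol Z\boldsymbol\Gamma'+\boldsymbol U), \tag{2}
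$$

where $\boldsymbol\Gamma$ is a constant $p\times r$ matrix, and $\boldsymbol U$ ($N\times p$) and $\boldsymbol Z$ ($N\times r$) are independent standard normal matrices.

**Two principal submatrices.** Here $\boldsymbol W_1$ and $\boldsymbol W_2$ are principal submatrices of the same order of one Wishart matrix, and they may overlap.

Yanagihara *et al.* (2014) showed that $D=o_p(1)$ under (2) when $r$ is fixed and $N-p\to\infty$. The matrix $\boldsymbol\Gamma$ is unrestricted in their theorem, which suggests a question about finite samples: *does a larger $\boldsymbol\Gamma$ always give a larger error, and which dependence is the worst?*

For $p=1$, the answer can be read from the density found by Bose (1935) and Finney (1938). For independent matrices, the distribution of $D$ is also known (see, e.g., Bagai, 1977). For dependent matrices, Genest *et al.* (2024) expressed the joint moments of $|\boldsymbol W_1|$ and $|\boldsymbol W_2|$ by a hypergeometric function of matrix argument when $N>2p-1$. Their work, Genest *et al.* (2023) and Wang (2026) give inequalities for products of Wishart minors, which concern moments. Frischtak (1973) studied large-sample selection of a subvector by its generalized variance. We know of no finite-sample ordering of the tail probabilities of (1) in the canonical correlations for $p\ge2$. The classical proof of monotonicity in canonical correlations (Anderson & Das Gupta, 1964) needs convex sections of the acceptance region, which $\{|D|\le s\}$ does not have.

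We answer the question for all $N\ge p$, under normality and for matrices of equal order and equal degrees of freedom. The relevant order is weak log-majorization, which Bock *et al.* (1987) used for weighted sums of independent gamma variables. Our proof applies a maximum principle for pairs of points to the differential equations of Muirhead (1970). The device of doubling the variables is borrowed from the theory of partial differential equations (Korevaar, 1983; Crandall *et al.*, 1992).

Section 2 states the main results, and Section 3 applies them to the comparison of generalized variances and to least squares. All proofs are in the Appendix.

## 2. Main Results

Let $0\le\rho_1\le\dots\le\rho_p\le1$ be the canonical correlations between the two halves of a row, and put

$$
\nu=N-p+1,\qquad \alpha_i=1-\rho_i^2 .
$$

Under (2), we have $\alpha_i=\lambda_i/(1+\lambda_i)$, where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\boldsymbol\Gamma\boldsymbol\Gamma'$.

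Nonsingular transformations of the two halves leave $D$ unchanged. Hence we may take

$$
\boldsymbol Y=\boldsymbol X(\boldsymbol I_p-\boldsymbol A)^{1/2}+\boldsymbol Z\boldsymbol A^{1/2},\qquad \boldsymbol A=\mathrm{diag}(\alpha_1,\dots,\alpha_p), \tag{3}
$$

where $\boldsymbol X$ and $\boldsymbol Z$ are independent $N\times p$ standard normal matrices. If $\alpha_p=0$, then $\boldsymbol X$ and $\boldsymbol Y$ share a column, and projecting it out lowers both $N$ and $p$ by one without changing $D$ (cf. equation (B.2) of Yanagihara *et al.*, 2014). The distribution of $D$ therefore depends only on $\nu$ and the nonzero $\alpha_i$. We write $D(\nu,\boldsymbol\alpha)$, and we pad vectors with zeros when their lengths differ.

We begin with the form of this distribution (the proof is in Appendix A).

**Theorem 1** *For every integer $\nu\ge1$ and every $\boldsymbol\alpha\in[0,1]^p$, there is a nonnegative random variable $T(\nu,\boldsymbol\alpha)$, unique in distribution, such that*

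$$
D(\nu,\boldsymbol\alpha)\overset{d}{=}\sqrt{2T(\nu,\boldsymbol\alpha)}\;\xi, \tag{4}
$$

*where $\xi\sim N(0,1)$ is independent of $T(\nu,\boldsymbol\alpha)$.*

For nonnegative vectors arranged in decreasing order, write $\boldsymbol\alpha\preceq\boldsymbol\beta$ if

$$
\alpha_1\cdots\alpha_l\le\beta_1\cdots\beta_l\quad\text{for every }l. \tag{5}
$$

This is weak log-majorization. It holds, in particular, if $\alpha_i\le\beta_i$ for all $i$. We write $U\le_{\rm st}V$ if $P(U>s)\le P(V>s)$ for all $s$. The next theorem is our principal result (the proof is in Appendix B).

**Theorem 2** *Let $\nu\ge\nu'\ge1$ be integers, and let $\boldsymbol\alpha,\boldsymbol\beta\in[0,1]^p$ satisfy $\boldsymbol\alpha\preceq\boldsymbol\beta$. Then*

$$
T(\nu,\boldsymbol\alpha)\le_{\rm st}T(\nu',\boldsymbol\beta),\qquad |D(\nu,\boldsymbol\alpha)|\le_{\rm st}|D(\nu',\boldsymbol\beta)|. \tag{6}
$$

The products in (5) cannot be replaced by sums: there are two vectors with the same sum, one majorizing the other, whose mixing variables are not stochastically comparable (see Appendix F). We do not claim that (5) is the widest order for which (6) holds.

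The least favorable distributions are explicit. Let $t_1,t_2,\dots$ be independent Student variables, $t_m$ having $m$ degrees of freedom. For $0\le a\le1$, define

$$
B_m(a)=2\,\mathrm{arsinh}\!\left(\sqrt{a/m}\;t_m\right),\qquad
V_{\nu,r}(a)=B_{\nu+r-1}(a)+\sum_{m=\nu}^{\nu+r-2}B_m(1).
$$

The result of Bose (1935) and Finney (1938) says that, for $p=1$ and $a>0$, the density of $D(m,a)/2$ is proportional to $\cosh z\,(a+\sinh^2z)^{-(m+1)/2}$. Equivalently, $D(m,a)\overset d=B_m(a)$. For $p=1$, (4) is thus a relative of the identity of Bougerol (1983). Since $B_m(1)$ is the logarithm of an $F_{m,m}$ variable, $V_{\nu,r}(1)$ is a sum of $r$ independent log-$F$ variables.

The following two corollaries are proved in Appendix C.

**Corollary 1** *Suppose that exactly $r\ge1$ of the $\alpha_i$ are nonzero, and let $\Lambda=\alpha_1\cdots\alpha_r$. Then $D(\nu,\boldsymbol\alpha)$ has a symmetric density that decreases strictly on $(0,\infty)$, and*

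$$
|D(\nu,\Lambda^{1/r}\boldsymbol 1_r)|\le_{\rm st}|D(\nu,\boldsymbol\alpha)|\le_{\rm st}|V_{\nu,r}(\Lambda)|\le_{\rm st}|V_{\nu,r}(1)|. \tag{7}
$$

*The first inequality is an equality when $\alpha_1=\dots=\alpha_r$, and the second when $\alpha_1=\dots=\alpha_{r-1}=1$.*

When $r=p$, the mutual information between the two vectors is $-\frac12\log\Lambda$. So (7) identifies the best and the worst way to distribute a given amount of information over the canonical pairs.

**Corollary 2** *Consider (2) with $1\le r\le p\le N$. Then $|D|$ increases stochastically with $\boldsymbol\Gamma\boldsymbol\Gamma'$ in the order of nonnegative definite matrices, and for every $s>0$,*

$$
\sup_{\boldsymbol\Gamma}P\left(\left|\log\frac{|\boldsymbol W_2|}{|\boldsymbol W_1|}-\log|\boldsymbol I_p+\boldsymbol\Gamma\boldsymbol\Gamma'|\right|>s\right)=P(|V_{\nu,r}(1)|>s). \tag{8}
$$

*Along a sequence of $(N,p,r)$, the left-hand side tends to zero for every $s>0$ if and only if $r/(N-p+1)\to0$.*

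Equation (8) gives the exact worst-case remainder in Theorem 2 of Yanagihara *et al.* (2014), and it shows how fast $r$ may grow in that theorem when $\boldsymbol\Gamma$ is unrestricted.

## 3. Application

### 3.1. Comparison of Two Generalized Variances

Let $(\boldsymbol x',\boldsymbol y')'$ be normal with a positive definite covariance matrix $\boldsymbol\Sigma$, and let $\boldsymbol S$ be the unbiased sample covariance matrix from $n+1$ observations. Let $\boldsymbol x_j$ be a fixed subvector of $\boldsymbol x$ with $q_j\ge0$ elements. Let $\boldsymbol y_a$ and $\boldsymbol y_b$ be fixed $p$-dimensional subvectors of $\boldsymbol y$, and let $r\ge1$ be the number of indices in $a\setminus b$.

To decide which subvector has the larger generalized variance after adjustment for $\boldsymbol x_j$, one estimates

$$
\delta=\log\frac{|\boldsymbol\Sigma_{bb\cdot j}|}{|\boldsymbol\Sigma_{aa\cdot j}|}\qquad\text{by}\qquad
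\hat\delta=\log\frac{|\boldsymbol S_{bb\cdot j}|}{|\boldsymbol S_{aa\cdot j}|},
$$

where $\boldsymbol\Sigma_{aa\cdot j}=\boldsymbol\Sigma_{aa}-\boldsymbol\Sigma_{aj}\boldsymbol\Sigma_{jj}^{-1}\boldsymbol\Sigma_{ja}$, and the other matrices are defined in the same way. For $p=1$, the hypothesis $\delta=0$ is the one tested by Pitman (1939) and Morgan (1939). The next corollary is proved in Appendix C.

**Corollary 3** *Suppose that $\nu=n-q_j-p+1\ge1$. For $0<\gamma<1$, define $s_\gamma$ by $P(|V_{\nu,r}(1)|>s_\gamma)=\gamma$. Then, for every positive definite $\boldsymbol\Sigma$:*

1. *The interval $[\hat\delta-s_\gamma,\hat\delta+s_\gamma]$ covers $\delta$ with probability at least $1-\gamma$.*
2. *If $\delta\ne0$, then $\hat\delta$ has the sign of $\delta$ with probability at least $P(V_{\nu,r}(1)<|\delta|)$, which exceeds $1/2$.*

*Both bounds are attained when $\boldsymbol y_{a\setminus b}$ and $\boldsymbol y_{b\setminus a}$ are conditionally independent given $\boldsymbol x_j$ and $\boldsymbol y_{a\cap b}$.*

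No canonical correlation has to be estimated. The corollary therefore applies even when the joint sample covariance matrix of the two subvectors is singular.

### 3.2. Risk of Least Squares with a Random Design

Let $\boldsymbol G$ be an $N\times p$ design matrix with independent $N_p(\boldsymbol 0,\boldsymbol\Sigma)$ rows. With uncorrelated errors of unit variance, the mean squared error of the least squares estimator, given the design, is

$$
R(\boldsymbol\Sigma)=\mathrm{tr}\{(\boldsymbol G'\boldsymbol G)^{-1}\}.
$$

Letting $\boldsymbol\alpha\to\boldsymbol 0$ in Theorem 2 orders this risk (the proof is in Appendix C).

**Corollary 4** *Let $N\ge p$, and let $\boldsymbol\Sigma$ and $\tilde{\boldsymbol\Sigma}$ be positive definite. If the eigenvalues of $\boldsymbol\Sigma^{-1}$ are weakly log-majorized by those of $\tilde{\boldsymbol\Sigma}^{-1}$, then $R(\boldsymbol\Sigma)\le_{\rm st}R(\tilde{\boldsymbol\Sigma})$. In particular, among covariance matrices with a given determinant, a multiple of $\boldsymbol I_p$ minimizes every quantile of the risk.*

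## Appendix

### A. Proof of Theorem 1

For $u>0$ and $\boldsymbol\alpha\in[0,1]^p$, put

$$
\phi^\nu(u;\boldsymbol\alpha)=E\left[\exp\{\mathrm i\sqrt u\,D(\nu,\boldsymbol\alpha)\}\right].
$$

This function is real, because $\boldsymbol X$ and $\boldsymbol Y$ in (3) are exchangeable.

Consider a point at which $\alpha_1,\dots,\alpha_r$ are positive and the other coordinates are zero. We regard a symmetric function $\psi$ as a function of $x_i=\log\alpha_i$ $(i\le r)$, and write $\partial_i=\partial/\partial x_i$. For $i\le r$, define

$$
M_i\psi=\partial_i^2\psi+\frac12\sum_{j\le r,\ j\ne i}\frac{\alpha_j(\partial_i\psi-\partial_j\psi)}{\alpha_i-\alpha_j}, \tag{A.1}
$$

$$
L_i^\nu\psi=\frac{1-\alpha_i}{\alpha_i}M_i\psi-\frac1{2\alpha_i}\Big\{(\nu-1)\partial_i\psi+\sum_{j\le r}\partial_j\psi\Big\}. \tag{A.2}
$$

When $\alpha_i=\alpha_j$, the summand in (A.1) is replaced by its limit

$$
d_{ij}=\tfrac12(\partial_i-\partial_j)^2\psi. \tag{A.3}
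$$

Call $\psi$ *regular* if it is symmetric and continuous on $[0,1]^p$, and smooth on each face $(0,1]^r\times\{0\}^{p-r}$, including the points where some $\alpha_i=1$. We also use the function

$$
b(\boldsymbol\alpha)=\sum_{i=1}^p\left(\sqrt{1-\alpha_i}-1\right)\in[-p,0].
$$

The following lemma is proved in Appendix D.

**Lemma A.1** *The functions $\phi_m=(-\partial/\partial u)^m\phi^\nu$ $(m\ge0)$ are regular in $\boldsymbol\alpha$. On each face, for every $i\le r$,*

$$
L_i^\nu\phi_m=u\phi_m-m\phi_{m-1}, \tag{A.4}
$$

*where the last term is absent for $m=0$. Moreover, $L_i^\nu b\ge-p$ on $(0,1)^r\times\{0\}^{p-r}$.*

We show by induction that $\phi_m\ge0$. Fix $u>0$ and $\varepsilon>0$, and let $\boldsymbol\alpha$ minimize $\phi_m-\varepsilon b$ over $[0,1]^p$.

If $\boldsymbol\alpha=\boldsymbol 0$, the minimum is nonnegative, since $\phi^\nu(u;\boldsymbol 0)=1$. Otherwise, arrange $\boldsymbol\alpha$ in decreasing order. No coordinate equals 1: moving it to $1-\eta$ would lower $-\varepsilon b$ by $\varepsilon\sqrt\eta$ and change $\phi_m$ by only $O(\eta)$. Thus $\boldsymbol\alpha$ is an interior minimum point of its face. The gradient vanishes there and the Hessian is nonnegative definite, so (A.1)–(A.3) give $L_1^\nu(\phi_m-\varepsilon b)\ge0$. By Lemma A.1 and the induction hypothesis,

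$$
u\phi_m(u;\boldsymbol\alpha)\ge m\phi_{m-1}(u;\boldsymbol\alpha)-p\varepsilon\ge-p\varepsilon .
$$

In both cases $\phi_m\ge-p\varepsilon(1+1/u)$ on $[0,1]^p$. Letting $\varepsilon\to0$ gives $\phi_m\ge0$.

Hence $\phi^\nu$ is completely monotone in $u$, and $\phi^\nu(0+;\boldsymbol\alpha)=1$. By Bernstein's theorem (Feller, 1971, chap. XIII.4), $\phi^\nu(u;\boldsymbol\alpha)=E[e^{-uT}]$ for a unique distribution of $T$ on $[0,\infty)$. This is equivalent to (4).

### B. Proof of Theorem 2

The central step is the following lemma, which is proved in Appendix E.

**Lemma B.1** *Let $\nu\ge\nu'$. Let $\psi_+$ and $\psi_-$ be symmetric functions on $[0,1]^p$ that are smooth on each $(0,1)^r\times\{0\}^{p-r}$. Suppose that decreasingly arranged vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$ maximize $\psi_+(\boldsymbol\alpha)-\psi_-(\boldsymbol\beta)$ subject to $\boldsymbol\alpha\preceq\boldsymbol\beta$, and that $\alpha_1>0$ and $\beta_1<1$. Then, for some $i$ with $\beta_i>0$,*

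$$
L_1^\nu\psi_+(\boldsymbol\alpha)\le L_i^{\nu'}\psi_-(\boldsymbol\beta).
$$

Fix $u>0$, and define

$$
\psi_m^\nu(\boldsymbol\alpha)=\Big(-\frac{\partial}{\partial u}\Big)^m\frac{1-\phi^\nu(u;\boldsymbol\alpha)}u=\int_0^\infty s^me^{-us}P\{T(\nu,\boldsymbol\alpha)>s\}\,ds .
$$

These functions are regular and nonnegative, and they vanish at $\boldsymbol\alpha=\boldsymbol 0$. By (A.4),

$$
L_i^\nu\psi_m^\nu=u\psi_m^\nu-f_m^\nu,\qquad f_0^\nu=1,\qquad f_m^\nu=m\psi_{m-1}^\nu\quad(m\ge1). \tag{B.1}
$$

We prove by induction on $m$ that

$$
\psi_m^\nu(\boldsymbol\alpha)\le\psi_m^{\nu'}(\boldsymbol\beta)\quad\text{whenever }\boldsymbol\alpha\preceq\boldsymbol\beta. \tag{B.2}
$$

The corresponding inequality for $f_m$ is trivial when $m=0$, and it is the induction hypothesis when $m\ge1$.

Put $\psi_+=\psi_m^\nu+\varepsilon b$ and $\psi_-=\psi_m^{\nu'}-\varepsilon b$. The function $\psi_+(\boldsymbol\alpha)-\psi_-(\boldsymbol\beta)$ attains a maximum $\Delta$ on the compact set $\{\boldsymbol\alpha\preceq\boldsymbol\beta\}$. Take a maximizing pair, arranged decreasingly.

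If $\boldsymbol\alpha=\boldsymbol 0$, then $\Delta\le0$. Suppose that $\alpha_1>0$. If $\beta_1=1$, multiplying both vectors by $1-\eta$ would preserve (5) and raise the objective by at least $\varepsilon\sqrt\eta-O(\eta)$. Hence $\beta_1<1$. Lemma B.1, equation (B.1) and the bound on $L_ib$ now give

$$
u\psi_m^\nu(\boldsymbol\alpha)-f_m^\nu(\boldsymbol\alpha)-p\varepsilon\le u\psi_m^{\nu'}(\boldsymbol\beta)-f_m^{\nu'}(\boldsymbol\beta)+p\varepsilon .
$$

Since $f_m^\nu(\boldsymbol\alpha)\le f_m^{\nu'}(\boldsymbol\beta)$ and $b\le0$, it follows that $\Delta\le2p\varepsilon/u$. Thus, for every ordered pair, the left-hand side of (B.2) exceeds the right-hand side by at most $2p\varepsilon(1+1/u)$. Letting $\varepsilon\to0$ proves (B.2).

By (B.2), the Laplace transform of

$$
s\longmapsto P\{T(\nu',\boldsymbol\beta)>s\}-P\{T(\nu,\boldsymbol\alpha)>s\}
$$

is completely monotone. Bernstein's theorem and the uniqueness of Laplace transforms show that this function is nonnegative almost everywhere. By right-continuity, it is nonnegative everywhere. This proves the first inequality in (6), and the second follows from (4).

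### C. Proofs of Corollaries 1–4

**Corollary 1.** We may take $p=r$ and $N=\nu+r-1$. Suppose first that $\boldsymbol\alpha=(1,\dots,1,a)$. Apply Gram–Schmidt orthogonalization to $\boldsymbol X$ and to $\boldsymbol Y$, starting with the correlated pair of columns. This pair contributes $B_N(a)$ to $D$. The other columns are independent of this pair and of each other. They therefore contribute independent log-$F_{m,m}$ variables for $m=N-1,\dots,\nu$. Hence $D(\nu,(1,\dots,1,a))\overset d=V_{\nu,r}(a)$. Inequality (7) follows from Theorem 2, because

$$
\Lambda^{1/r}\boldsymbol 1_r\preceq\boldsymbol\alpha\preceq(1,\dots,1,\Lambda)\preceq\boldsymbol 1_r .
$$

Theorem 2 also gives $T(\nu,\alpha_1)\le_{\rm st}T(\nu,\boldsymbol\alpha)$. Since $B_\nu(\alpha_1)$ has no atom at zero, both variables are almost surely positive. The assertion on the density then follows from (4).

**Corollary 2.** Increasing $\boldsymbol\Gamma\boldsymbol\Gamma'$ increases each ordered eigenvalue $\lambda_i$, and hence each $\alpha_i$. At most $r$ of the $\alpha_i$ are nonzero, so $\boldsymbol\alpha\preceq\boldsymbol 1_r$. For $\boldsymbol\Gamma=w(\boldsymbol I_r,\boldsymbol O)'$ and $w\to\infty$, $D$ converges in distribution to $V=V_{\nu,r}(1)$ by (3). These facts and Theorem 2 prove the monotonicity and (8).

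The product formula for the gamma function gives

$$
E[e^{\mathrm isV}]=\prod_{m=\nu}^{\nu+r-1}\frac{|\Gamma(m/2+\mathrm is)|^2}{\Gamma(m/2)^2}=\prod_{m=\nu}^{\nu+r-1}\prod_{l\ge0}\Big\{1+\frac{s^2}{(m/2+l)^2}\Big\}^{-1}.
$$

Since $2/m\le\sum_{l\ge0}(m/2+l)^{-2}\le6/m$, we obtain

$$
\mathrm{Var}[V]\le12r/\nu,\qquad E[\cos V]\le\{1+2\log(1+r/\nu)\}^{-1}.
$$

Hence $V\to0$ in probability if and only if $r/\nu\to0$.

**Corollary 3.** The matrix $n\boldsymbol S_{yy\cdot j}$ is distributed as the Gram matrix of $n-q_j$ independent $N(\boldsymbol 0,\boldsymbol\Sigma_{yy\cdot j})$ rows. Thus $\hat\delta-\delta\overset d=D(\nu,\boldsymbol\alpha)$, where $\boldsymbol\alpha$ is formed from the canonical correlations of $\boldsymbol y_a$ and $\boldsymbol y_b$ given $\boldsymbol x_j$. Exactly $p-r$ of these correlations equal 1. Under the stated conditional independence, the other $r$ are zero. Both assertions now follow from Corollary 1, since the probability of the correct sign is $\{1+P(|D|<|\delta|)\}/2$.

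**Corollary 4.** Let $\boldsymbol a$ be the vector of eigenvalues of $\boldsymbol\Sigma^{-1}$, and put $\boldsymbol A_0=\mathrm{diag}(\boldsymbol a)$. Take $\boldsymbol\alpha=\varepsilon\boldsymbol a$ in (3). As $\varepsilon\to0$,

$$
D/\sqrt\varepsilon\to2\,\mathrm{tr}(\boldsymbol W_1^{-1}\boldsymbol X'\boldsymbol Z\boldsymbol A_0^{1/2})\quad\text{almost surely}.
$$

Given $\boldsymbol X$, the limit is centered normal with variance $4\,\mathrm{tr}(\boldsymbol A_0\boldsymbol W_1^{-1})$, and this trace is distributed as $R(\boldsymbol\Sigma)$. Therefore

$$
E[\exp\{-uT(\nu,\varepsilon\boldsymbol a)/\varepsilon\}]\to E[\exp\{-2uR(\boldsymbol\Sigma)\}],
$$

so $T(\nu,\varepsilon\boldsymbol a)/\varepsilon$ converges in distribution to $2R(\boldsymbol\Sigma)$. The order (5) is invariant under a common scaling, and $\le_{\rm st}$ is preserved under convergence in distribution. Theorem 2 completes the proof.

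### D. Proof of Lemma A.1

In (3), $D$ is almost surely continuous at each fixed $\boldsymbol\alpha$. Its moments are bounded uniformly in $\boldsymbol\alpha$, because $\boldsymbol W_1$ and $\boldsymbol W_2$ are both $W_p(N,\boldsymbol I_p)$. Hence each $\phi_m$ is continuous on $[0,1]^p$, and it is symmetric. Zero coordinates can be deleted without changing $\nu$, so it remains to treat the face with $r=p$.

Put $c=N/2$ and $\boldsymbol Q=(\boldsymbol I_p-\boldsymbol A)\boldsymbol A^{-1}$. We first extend the moment formula of Genest *et al.* (2024) to $N\ge p$ and imaginary exponents. Let $s,t>0$, and suppose that all $\alpha_i>1/2$. Given $\boldsymbol X$, the matrix $\boldsymbol W_2$ is noncentral Wishart, and th. 10.3.7 of Muirhead (1982) gives

$$
E\big[|\boldsymbol W_2|^t\mid\boldsymbol X\big]=2^{pt}|\boldsymbol A|^t\frac{\Gamma_p(c+t)}{\Gamma_p(c)}\,{}_1F_1\big(-t;c;-\tfrac12\boldsymbol Q\boldsymbol W_1\big).
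$$

Multiply by $|\boldsymbol W_1|^s$ and integrate the series termwise, which is permitted because $\|\boldsymbol Q\|<1$ (Muirhead, 1982, th. 7.3.4). Euler's relation (Muirhead, 1982, th. 7.4.3) states that

$$
|\boldsymbol A|^t\,{}_2F_1(c+s,-t;c;-\boldsymbol Q)={}_2F_1(-s,-t;c;\boldsymbol I_p-\boldsymbol A).
$$

We obtain

$$
E\big[|\boldsymbol W_1|^s|\boldsymbol W_2|^t\big]=2^{p(s+t)}\frac{\Gamma_p(c+s)\Gamma_p(c+t)}{\Gamma_p(c)^2}\,{}_2F_1(-s,-t;c;\boldsymbol I_p-\boldsymbol A).
$$

The series ${}_2F_1$ is jointly holomorphic in its two upper parameters and in the eigenvalues of its argument, when these lie in the unit disk. Both sides above are thus holomorphic for $\mathrm{Re}\,s,\mathrm{Re}\,t>-\nu/4$, and we may put $t=-s=\mathrm i\sqrt u$:

$$
\phi^\nu(u;\boldsymbol\alpha)=\frac{|\Gamma_p(c+\mathrm i\sqrt u)|^2}{\Gamma_p(c)^2}\,{}_2F_1(\mathrm i\sqrt u,-\mathrm i\sqrt u;c;\boldsymbol I_p-\boldsymbol A). \tag{D.1}
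$$

The left-hand side is the integral of a bounded function against a normal density, so it is analytic in $(\rho_1,\dots,\rho_p)\in(-1,1)^p$. Hence (D.1) holds on all of $(0,1]^p$. This proves regularity and justifies differentiation in $u$.

Write $y_i=1-\alpha_i$, and let subscripts on $F$ denote derivatives in the $y_i$. By Muirhead (1970; 1982, th. 7.5.5), the function $F={}_2F_1(a_1,a_2;c;\mathrm{diag}(\boldsymbol y))$ satisfies, for each $i$,

$$
\begin{aligned}
y_i(1-y_i)F_{ii}&+\Big\{c-\frac{p-1}2-\Big(a_1+a_2+1-\frac{p-1}2\Big)y_i\Big\}F_i\\
&+\frac12\sum_{j\ne i}\frac{y_i(1-y_i)F_i-y_j(1-y_j)F_j}{y_i-y_j}=a_1a_2F .
\end{aligned} \tag{D.2}
$$

In (D.1) we have $a_1+a_2=0$ and $a_1a_2=u$. In the variables $x_i=\log\alpha_i$, the first line of (D.2) becomes

$$
\frac{1-\alpha_i}{\alpha_i}\partial_i^2F-\frac{c}{\alpha_i}\partial_iF+\frac{p-1}2\partial_iF,
$$

and the $j$th quotient in the sum becomes

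$$
\frac{1-\alpha_i}{\alpha_i}\cdot\frac{\alpha_j(\partial_iF-\partial_jF)}{\alpha_i-\alpha_j}+\frac{\partial_iF-\partial_jF}{\alpha_i}-\partial_iF .
$$

Since $2c-(p-1)=\nu$, the left-hand side of (D.2) equals $L_i^\nu F$. Thus $L_i^\nu\phi^\nu=u\phi^\nu$ for distinct coordinates, and at ties by continuity. Differentiating in $u$ gives (A.4).

Finally, apply the operator in (D.2), with $a_1+a_2=0$, to $b=\sum_i(\rho_i-1)$, where $\rho_i=\sqrt{y_i}$. This gives

$$
L_i^\nu b=\frac{\nu-1}{4\rho_i}+\frac{p-2}4\rho_i+\frac14\sum_{j\ne i}\frac{1-\rho_i^2-\rho_i\rho_j-\rho_j^2}{\rho_i+\rho_j}\ge-\frac14-\frac{p-1}2\ge-p .
$$

### E. Proof of Lemma B.1

Let $r$ and $\tilde r$ be the numbers of positive coordinates of $\boldsymbol\alpha$ and $\boldsymbol\beta$, so that $1\le r\le\tilde r$. In logarithmic coordinates, let $\boldsymbol g,\boldsymbol H$ be the gradient and Hessian of $\psi_+$ at $\boldsymbol\alpha$, and let $\tilde{\boldsymbol g},\tilde{\boldsymbol H}$ be those of $\psi_-$ at $\boldsymbol\beta$. Let $d_{ij}$ and $\tilde d_{ij}$ be the corresponding quantities (A.3). By symmetry, equal coordinates have equal first derivatives.

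Call an index $l$ *tight* if $l\le r$ and equality holds in (5). Comparing (5) at $l-1$, $l$ and $l+1$, we see that a tight index satisfies

$$
\beta_l\le\alpha_l,\qquad \alpha_{l+1}\le\beta_{l+1}, \tag{E.1}
$$

with the convention $\alpha_{p+1}=\beta_{p+1}=0$. The first inequality is strict if $l\ge2$ and $l-1$ is not tight.

Call a pair $(\boldsymbol v,\tilde{\boldsymbol v})\in\mathbb R^r\times\mathbb R^{\tilde r}$ *admissible* if

- $(\log\alpha_i+\eta v_i)_{i\le r}$ is nonincreasing in $i$ for all small $\eta>0$, and
- $\sum_{i\le l}v_i\le\sum_{i\le l}\tilde v_i$ for every tight $l$.

A small step in an admissible direction preserves the order, because rearranging the perturbed $\boldsymbol\beta$ decreasingly can only increase its partial products. Maximality therefore implies

$$
\boldsymbol g'\boldsymbol v\le\tilde{\boldsymbol g}'\tilde{\boldsymbol v},\qquad\text{and, if equality holds,}\qquad \boldsymbol v'\boldsymbol H\boldsymbol v\le\tilde{\boldsymbol v}'\tilde{\boldsymbol H}\tilde{\boldsymbol v}. \tag{E.2}
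$$

Below, $\boldsymbol e_i$ is the $i$th coordinate vector.

**Step 1: the gradients agree.** For $l\le\tilde r$, put $\mu_l=\tilde g_l-\tilde g_{l+1}$, where $\tilde g_{\tilde r+1}=0$ and $\boldsymbol e_{\tilde r+1}=\boldsymbol 0$. The direction $(\boldsymbol 0,\boldsymbol e_l-\boldsymbol e_{l+1})$ is admissible, and so is its negative if $l$ is not tight. Together with symmetry, this shows that

$$
\mu_l\ge0,\qquad\text{and }\mu_l>0\text{ only if }l\text{ is tight and }\beta_l>\beta_{l+1}. \tag{E.3}
$$

In particular, $\tilde g_i=0$ for $i>r$.

Let $K$ be a maximal set of indices on which $\alpha_i$ takes one positive value. If $l,l+1\in K$ and $l$ is tight, then (E.1) forces $\beta_l=\beta_{l+1}$. Hence (E.3) shows that $\tilde g_i$ is constant on $K$, and so is $g_i$ by symmetry. Both directions $\pm(\boldsymbol 1_K,\boldsymbol 1_K)$ are admissible, where $\boldsymbol 1_K$ is the indicator of $K$. It follows that

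$$
g_i=\tilde g_i\ge0\qquad(i\le r). \tag{E.4}
$$

Also, $(\boldsymbol 0,\boldsymbol e_i-\boldsymbol e_j)$ is admissible for $i<j$. By (E.2),

$$
\tilde d_{ij}\ge0\quad\text{whenever }\beta_i=\beta_j>0. \tag{E.5}
$$

**Step 2: the second derivatives.** Let $t$ be the multiplicity of $\alpha_1$, and put

$$
h=H_{11}+\frac12\sum_{1<j\le t}d_{1j}.
$$

By symmetry, all terms of this sum equal $d_{1t}$.

Suppose first that no index is tight. Then both gradients vanish. The directions $(\boldsymbol e_1,\boldsymbol 0)$, $(\boldsymbol e_1-\boldsymbol e_t,\boldsymbol 0)$ and $(\boldsymbol 0,\boldsymbol e_1)$ are admissible. By (E.2) and (E.5),

$$
M_1\psi_+(\boldsymbol\alpha)=h\le0\le M_1\psi_-(\boldsymbol\beta),
$$

and the lemma follows with $i=1$.

From now on, let $k$ be the smallest tight index. By (E.1), (E.3) and (E.4),

$$
\tilde g_1=\dots=\tilde g_k=g_1,\qquad \beta_k\le\alpha_1\le\beta_1. \tag{E.6}
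$$

We claim that

$$
h\le\tilde H_{ii}+\frac12\sum_{j\ne i:\ \beta_j=\beta_i}\tilde d_{ij}\qquad(i=1,k). \tag{E.7}
$$

The direction $(\boldsymbol e_1,\boldsymbol e_i)$ is admissible for $i\le k$, so (E.2) and (E.6) give $H_{11}\le\tilde H_{ii}$. It remains to treat the terms $d_{1j}$ when $t\ge2$.

- If $k\ge2$, then $\alpha_{k+1}\le\beta_{k+1}\le\beta_k<\alpha_k$ by (E.1), so $t\le k$. The direction $(\boldsymbol e_1-\boldsymbol e_t,\boldsymbol 0)$ is then admissible, which gives $d_{1t}\le0$.
- If $k=1$, then $\alpha_1=\beta_1$, and (5) at $l=t$ forces $\beta_1=\dots=\beta_t$. The direction $(\boldsymbol e_1-\boldsymbol e_t,\boldsymbol e_1-\boldsymbol e_t)$ is admissible, which gives $d_{1j}\le\tilde d_{1j}$ for $1<j\le t$.

In either case, (E.7) follows from (E.5).

**Step 3: the remaining terms of $M_i$.** For $a\in[\beta_k,\beta_1]$, define

$$
J(a)=\frac12\sum_{l:\ \mu_l>0}\mu_l\sum_{j>l}\frac{\beta_j}{a-\beta_j}.
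$$

If $\mu_l>0$, then $l\ge k$ and $\beta_{l+1}<\beta_l\le\beta_k$, so all denominators are positive. Since $\tilde g_1-\tilde g_j=\sum_{l<j}\mu_l$, equations (A.1), (E.6) and (E.7) give

$$
M_i\psi_-(\boldsymbol\beta)\ge h+J(\beta_i)\qquad(i=1,k). \tag{E.8}
$$

In the same way, (E.4) gives

$$
M_1\psi_+(\boldsymbol\alpha)=h+\frac12\sum_{l:\ \mu_l>0}\mu_l\sum_{j>l}\frac{\alpha_j}{\alpha_1-\alpha_j}.
$$

Each $l$ in this sum is tight, so $(\alpha_j)_{j>l}\preceq(\beta_j)_{j>l}$. Weak log-majorization implies $\sum_{j>l}\alpha_j^m\le\sum_{j>l}\beta_j^m$ for every $m\ge1$ (Marshall *et al.*, 2011, chap. 5.A). Summing the geometric series $z/(\alpha_1-z)=\sum_{m\ge1}(z/\alpha_1)^m$, we obtain

$$
M_1\psi_+(\boldsymbol\alpha)\le h+J(\alpha_1). \tag{E.9}
$$

**Step 4: convexity.** Put $C=\{(\nu'-1)g_1+\sum_{j\le r}g_j\}/2$ and

$$
\Theta(a)=\Big(\frac1a-1\Big)\{h+J(a)\}-\frac Ca .
$$

Since $\nu\ge\nu'$ and $g_1\ge0$, equations (A.2), (E.4), (E.6), (E.8) and (E.9) yield

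$$
L_1^\nu\psi_+(\boldsymbol\alpha)\le\Theta(\alpha_1),\qquad \Theta(\beta_i)\le L_i^{\nu'}\psi_-(\boldsymbol\beta)\quad(i=1,k).
$$

As a function of $z=1/a$, $\Theta$ is an affine function plus a nonnegative combination of the functions

$$
(z-1)\cdot\frac{\beta_jz}{1-\beta_jz}.
$$

On $[1/\beta_1,1/\beta_k]$, each of these is a product of two nonnegative, nondecreasing, convex functions. Hence $\Theta$ is convex in $1/a$. By (E.6), $\Theta(\alpha_1)\le\max\{\Theta(\beta_1),\Theta(\beta_k)\}$, which proves the lemma.

### F. An Example Concerning Ordinary Majorization

Let $p=2$ and $N\ge3$, so that $c=N/2>1$. Compare $\boldsymbol\alpha=(1-\eta,1-\eta)$ with $\boldsymbol\beta=(1,1-2\eta)$. These vectors have the same sum, and $\boldsymbol\beta$ majorizes $\boldsymbol\alpha$.

The hypergeometric series in (D.1) begins with

$$
1+\frac uc(y_1+y_2)+\frac{u(u+1)}{2c(c+1)}\Big(y_1^2+y_2^2+\frac23y_1y_2\Big)+\frac{2u(u+1/4)}{3c(c-1/2)}\,y_1y_2 .
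$$

For each fixed $u>0$, its value at $\boldsymbol y=(0,2\eta)$ minus its value at $\boldsymbol y=(\eta,\eta)$ is therefore

$$
\frac{u(c-1-2u)}{2c(c+1)(c-1/2)}\,\eta^2+O(\eta^3).
$$

For small $\eta>0$, this is positive at $u=(c-1)/4$ and negative at $u=c-1$. The Laplace transforms of $T(\nu,\boldsymbol\alpha)$ and $T(\nu,\boldsymbol\beta)$ thus cross, and neither variable is stochastically larger than the other.
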